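# Sharp error bounds for regression on particle systems connected to Lipschitz mean-field SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares estimation of conditional expectations for a McKean–Vlasov SDE, using one system of $N$ interacting particles and $K$ basis functions. The coefficients are Lipschitz, the initial law has all moments, and the payoff is bounded and Lipschitz. The diffusion coefficient may be degenerate and law dependent.

For the estimate of Belomestny and Schoenmakers we reduce the squared stochastic error from $K(\sum_k L_k^2+\log N)/N$, where $L_k$ are the Lipschitz constants of the basis, to $(K+\mathrm{Lip}(h)^2)/N$, where $h$ is a single approximant of the target. This requires the squared Lipschitz constant of the orthonormalised basis to be at most $N^{1-\varepsilon}$.

We then perturb the data by Gaussian noise of size $\delta\ge N^{-1/2+\varepsilon}$ and smooth the fit. The squared stochastic error becomes $K/N+\delta^2$ for every measurable basis, with the approximation error measured under the smoothed law. In dimension at least three, no estimate satisfies such a bound if $\delta=o(N^{-1/2}/\log N)$. Applications to piecewise polynomial regression and optimal stopping are given.

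## 1 Introduction

The coefficients of a McKean–Vlasov SDE involve the law of its own solution. Independent trajectories are therefore not directly available, and Monte Carlo methods work with interacting particles instead. In this note we ask how much this costs in least squares regression.

Fix $T>0$ and kernels $a:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, $b:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d\times m}$. Given an $m$-dimensional Brownian motion $W$ and an independent $\xi\sim\mu_0$, consider

$$X_s=\xi+\int_0^s\!\!\int a(X_r,y)\mu_r(dy)\,dr+\int_0^s\!\!\int b(X_r,y)\mu_r(dy)\,dW_r,\qquad \mu_s=\mathrm{Law}(X_s).\tag{1}$$

Let $(\xi^i,W^i)_{i\ge1}$ be independent copies of $(\xi,W)$, let $(\mathcal F_s)$ be the filtration they generate, and let $X^i$ be the corresponding solutions of (1). The $N$-particle system is

$$X^{i,N}_s=\xi^i+\frac1N\sum_{l=1}^N\int_0^s a(X^{i,N}_r,X^{l,N}_r)\,dr+\frac1N\sum_{l=1}^N\int_0^s b(X^{i,N}_r,X^{l,N}_r)\,dW^i_r .\tag{2}$$

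Our only assumption on the dynamics, in force throughout, is the following.

**(A)** The kernels $a,b$ are globally Lipschitz, and $\mu_0$ has moments of all orders.

Under (A), for every $p\ge2$ and $s\le T$,

$$\|X_s\|_p\le C_p,\qquad \|X^{i,N}_s-X^i_s\|_p\le C_pN^{-1/2};\tag{3}$$

see [13] and the Appendix. Let $X^{s,x}$ solve (1) from the point $x$ at time $s$, with the flow $(\mu_r)$ kept fixed. Itô's formula and Gronwall's lemma give

$$\|X^{s,x}_r-X^{s,y}_r\|_2\le e^{c_0(r-s)}|x-y|.\tag{4}$$

**Remark 1.** As in [1, 2], the system (2) is taken to be simulated exactly. Time discretisation is not considered.

Fix $0\le t<T$ and a Lipschitz function $f$ with $|f|\le M$. The object to be computed is

$$w(x)=\mathsf E f(X_T^{t,x}),\qquad x\in\mathbb R^d,$$

which is a version of $\mathsf E[f(X_T)\mid X_t=x]$ and is Lipschitz by (4). We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and measure the error of an estimate $\widehat w$ by

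$$\mathcal R(\widehat w)=\big(\mathsf E\|\widehat w-w\|^2_{\mu_t}\big)^{1/2}.$$

Belomestny and Schoenmakers [1, Theorem 2], [2, Theorem 4] analysed truncated least squares on the particles (2) over a $K$-dimensional space $H_K$. They assume that the basis functions are suitably bounded, have Lipschitz constants $L_k$, and have a Gram matrix under $\mu_t$ with spectrum in a fixed interval $[\varkappa_\circ,\varkappa^\circ]\subset(0,\infty)$. Apart from an exponential remainder, their bound is

$$\mathcal R^2\lesssim \inf_{h\in H_K}\|h-w\|_{\mu_t}^2+\frac KN\big(\ell_K^2+\log N\big),\qquad \ell_K^2=\sum_{k=1}^K L_k^2 .\tag{5}$$

Much more is known for independent trajectories. Sharpening [10, Theorem 11.3], Mourtada, Vaškevičius and Zhivotovskiy [11, Theorem 1] proved, for every basis, that

$$\mathcal R^2\le \inf_{h\in H_K}\|h-w\|_{\mu_t}^2+\frac{8M^2K}{N+1}.\tag{6}$$

For certain systems that interact through the drift only, Girsanov's theorem transfers concentration inequalities from independent copies to particles [5, 8]. This route is not available under (A), because the law of a particle can be singular to $\mu_t$.

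We address the gap between (5) and (6) in three steps.

- Theorem 2 concerns the estimate of [1]. It removes both $K\ell_K^2$ and $\log N$ from (5), at the price of the Lipschitz constant of one approximant. Its growth condition on the basis holds whenever (5) gives a polynomial rate.
- Theorem 4 concerns a smoothed version of that estimate. It gives an analogue of (6) for all measurable bases, under the law $\mu_t$ smoothed at a scale $\delta\ge N^{-1/2+\varepsilon}$ and with an additional error of order $\delta$.
- Theorem 7 shows that for $d\ge3$ the exponent $1/2$ of this scale is optimal among all estimates. In particular, (6) itself is false for particle data, whatever estimate is used.

Several ingredients come from elsewhere. Leave-one-out bounds through leverages go back to [9, 11]. Training on noisy inputs and smoothing the predictor are familiar in machine learning [3, 4]. Lemma 12 is the computation behind the Gaussian mechanism of differential privacy [6], and the comparison of systems of sizes $N$ and $N+1$ is the cavity idea of statistical physics. The general lower bound adapts Assouad's method [16].

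## 2 Regression for conditional expectations on particle systems

Let $H_K$ be spanned by $K$ linearly independent Borel functions on $\mathbb R^d$. The *least squares fit* of a sample $(z^i,y^i)_i$ is the minimiser of $\sum_i(y^i-h(z^i))^2$ over $h\in H_K$ whose coefficient vector has the smallest Euclidean norm. It is a symmetric Borel function of the sample.

Let $\widetilde w_N$ be the least squares fit of $(X_t^{i,N},f(X_T^{i,N}))_{i\le N}$, and put

$$T_My=\max(-M,\min(y,M)),\qquad \sigma^2=\sup_x\mathrm{Var}\,f(X_T^{t,x})\le M^2.$$

Unless stated otherwise, constants $C$ depend only on $a,b,T,M,\mathrm{Lip}(f),\varepsilon$ and on upper bounds for the moments of $\mu_0$. They do not depend on $N$, $K$, $\delta$ or the basis.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Suppose that $H_K$ consists of Lipschitz functions and that*

$$\mathrm{Lip}(h)\le\Lambda\|h\|_{\mu_t}\quad\text{for all }h\in H_K,\tag{7}$$

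*where $\Lambda^2\le N^{1-\varepsilon}$. Then for every $h\in H_K$,*

$$\mathcal R(T_M\widetilde w_N)\le\big(1+CN^{-\varepsilon/4}\big)\Big(\|h-w\|_{\mu_t}^2+\frac{\sigma^2K}{N}\Big)^{1/2}+C\,\frac{1+\mathrm{Lip}(h)}{\sqrt N}.\tag{8}$$

Under the hypotheses of (5), condition (7) holds with $\Lambda^2=\ell_K^2/\varkappa_\circ$. Theorem 2 needs neither boundedness of the basis nor an upper bound on its Gram matrix. For nested spaces with polynomial growth of $\Lambda$ and a polynomial approximation rate, the term $\mathrm{Lip}(h)$ can be absorbed.

**Corollary 3.** *(a) Under the assumptions of Theorem 2,*

$$\mathcal R^2(T_M\widetilde w_N)\le C\Big(\inf_{h\in H_K}\|h-w\|_{\mu_t}^2+\frac{1+\Lambda^2}{N}\Big).$$

*(b) Let $H_1\subset H_2\subset\cdots$ be spaces of Lipschitz functions with $\dim H_k=k$. Suppose that for some $c_1,c_2,\lambda,r>0$ each $H_k$ satisfies (7) with $\Lambda=c_1k^\lambda$, and that $\inf_{h\in H_k}\|h-w\|_{\mu_t}\le c_2k^{-r}$. If $c_1^2K^{2\lambda}\le N^{1-\varepsilon}$, then*

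$$\mathcal R^2(T_M\widetilde w_N)\le C'\big(K^{-2r}+K/N\big),$$

*where $C'$ also depends on $c_1,c_2,\lambda,r$.*

For example, take the setting of [1] with $L_k\lesssim k^\rho$, so that $\lambda=\rho+1/2$. If $r>\rho$, part (b) gives $\mathcal R^2\lesssim N^{-2r/(2r+1)}$, which is the rate that (6) gives for independent data. The bound (5) gives $N^{-2r/(2r+2\rho+2)}$.

To dispense with all conditions on the basis, we modify the estimate. Let $\gamma_\delta=\mathcal N(0,\delta^2I_d)$ and $\mu_s^\delta=\mu_s*\gamma_\delta$, with $\mu_s^0=\mu_s$. Take independent standard normal $G_1^i\in\mathbb R^d$ and $\Gamma^i\in\mathbb R$, independent of the particles. Let $\check w$ be the least squares fit of

$$\Big(X_t^{i,N}+\delta G_1^i,\;T_M\big(f(X_T^{i,N})+\delta\Gamma^i\big)\Big)_{i\le N},$$

and set $\widehat w_{N,\delta}=\gamma_\delta*(T_M\check w)$. No further trajectories are simulated.

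**Theorem 4.** *Let $\varepsilon\in(0,1/2)$ and $\delta\ge N^{-1/2+\varepsilon}$. For every $K$-dimensional space $H_K$ of Borel functions,*

$$\mathcal R(\widehat w_{N,\delta})\le\big(1+N^{-\varepsilon/2}\big)\Big(\inf_{h\in H_K}\|h-w\|_{\mu_t^\delta}+7M\sqrt{K/N}\Big)+C\delta .\tag{9}$$

If $K\ge N^{2\varepsilon}$, the choice $\delta=\sqrt{K/N}$ gives a squared stochastic error of order $K/N$, without a logarithm. For smaller $K$, the best order provided by (9) is $N^{-1+2\varepsilon}$.

### 2.1 Rates for piecewise polynomial regression

Piecewise polynomials are discontinuous, and their Gram matrix under $\mu_t$ may be singular. Neither feature matters in Theorem 4.

Fix $s\in\mathbb N$ and a power of two $S$. For $k=0,\dots,\log_2S$, partition $[-2^k,2^k]^d$ into $(2^{-k}S)^d$ equal cubes. If $k\ge1$, remove $[-2^{k-1},2^{k-1}]^d$ from each of them. This yields at most $2S^d$ cells, which partition $[-S,S]^d$. Let $H_K$ consist of the functions that are polynomials of degree less than $s$ on each cell and vanish outside $[-S,S]^d$.

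**Theorem 5.** *Suppose that $w\in C^{s-1}(\mathbb R^d)$ and that its derivatives of order $s-1$ are $L$-Lipschitz. Choose $N^{1/(2s+d)}\le S<2N^{1/(2s+d)}$ and $\delta=N^{-s/(2s+d)}$. Then*

$$\mathcal R^2(\widehat w_{N,\delta})\le C'N^{-2s/(2s+d)},$$

*where $C'$ also depends on $s$ and $L$.*

This is the minimax rate for regression with independent data [12]. In contrast with [1, Theorem 3], no Lipschitz or eigenvalue condition on the basis is involved. The law $\mu_t$ need not have a density.

### 2.2 Lower bounds

The term $\mathrm{Lip}(h)/\sqrt N$ in (8) cannot be dropped, and $\Lambda^2\le N^{1-\varepsilon}$ cannot be relaxed to $\Lambda^2\le CN$.

**Proposition 6.** *Let $t=1$, $T=2$, $M=1$, and let $X=(u,v)$ solve $du_s=dW_s$, $dv_s=\mathsf E[u_s]\,ds$, $X_0=0$.*

*(a) Let $f=1$. For each $\Lambda>0$ there is a space $H_1$ satisfying (7) such that $\inf_{h\in H_1}\|h-w\|_{\mu_t}=0$ and $\mathcal R(T_1\widetilde w_N)\ge c\min(1,\Lambda/\sqrt N)$, with an absolute constant $c>0$.*

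*(b) Let $f=\sin u$. There are two-dimensional spaces, depending on $N$, which contain $w$ and satisfy (7) with $\Lambda^2\le CN$, and for which $\liminf_N\mathcal R(T_1\widetilde w_N)>0$.*

In the next result, an *estimate* is any measurable, possibly randomised, function of the sample $(X_t^{i,N},f(X_T^{i,N}))_{i\le N}$.

**Theorem 7.** *Let $d\ge3$, $m=2$, $t=1$, $T=2$. There are Lipschitz kernels $a,b$ and positive constants $c,C,N_0$, depending only on $d$, with the following property. Let $N\ge N_0$, let $1\le S\le N^{1/d}$ be an integer, and put $J=S^{d-2}$. Then there is a finite family of pairs $(\mu_0,f)$, with $|f|\le1$, $\mathrm{Lip}(f)\le2$ and each moment of $\mu_0$ bounded independently of $N$ and $S$, such that:*

1. *every estimate has $\mathcal R^2\ge cJ/N$ for some member of the family;*
2. *the functions $w$ of all members lie in one space of dimension $J+1$;*
3. *there is one two-dimensional space $H_2$ of bounded Borel functions such that, for all members and all $\delta\ge0$,*
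$$\inf_{h\in H_2}\|h-w\|^2_{\mu_t^\delta}\le C\,\frac JN\,\delta\sqrt N\log N .$$

By items 1 and 2, the order $\sqrt{K/N}$ in (9) is optimal for $K\lesssim N^{1-2/d}$.

Now take $S=\lfloor N^{1/d}\rfloor$, the space $H_2$, and $\delta=o(N^{-1/2}/\log N)$. The right-hand side of (9) is then $o(N^{-1/d})$ uniformly over the family, while every estimate has $\mathcal R\gtrsim N^{-1/d}$ for some member. Hence no estimate satisfies (9) at such scales, even with larger constants. For the same family and space, independent trajectories would give $\mathcal R\lesssim N^{-1/2}$ by (6). The scales between $N^{-1/2}/\log N$ and $N^{-1/2+o(1)}$ are left open.

## 3 Application to optimal stopping

Let $n\ge2$ and $0\le t_1<\dots<t_n=T$. Let $g_1,\dots,g_n$ be rewards with $|g_k|\le M$ and $\mathrm{Lip}(g_k)\le L$. The value functions $V_k$ and continuation functions $w_k$ of the stopping problem for (1) are given by

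$$V_n=g_n,\qquad w_k(x)=\mathsf E\,V_{k+1}(X_{t_{k+1}}^{t_k,x}),\qquad V_k=\max(g_k,w_k).$$

All of them are bounded by $M$. By (4) and backward induction, they are $Le^{c_0T}$-Lipschitz.

### 3.1 Backward algorithm

The following recursion of Tsitsiklis–Van Roy type [15] acts on data $D^i=(z_1^i,\dots,z_{n-1}^i,y^i)\in(\mathbb R^d)^{n-1}\times\mathbb R$.

- Put $y^i_{n-1}=T_My^i$.
- For $k=n-1,\dots,1$, let $\check w_k$ be the least squares fit of $(z_k^i,y_k^i)_i$, and put $y^i_{k-1}=\max(g_k,T_M\check w_k)(z^i_k)$.

We apply it to $D^{i,N}+\delta G^i$, $i\le N$, where

$$D^{i,N}=\big(X^{i,N}_{t_1},\dots,X^{i,N}_{t_{n-1}},\,g_n(X^{i,N}_{t_n})\big)$$

and the $G^i=(G^i_1,\dots,G^i_{n-1},\Gamma^i)$ are independent standard normal vectors, independent of the particles. The output is $\widehat w_k=\gamma_\delta*(T_M\check w_k)$.

### 3.2 Error bound

**Theorem 8.** *Let $\varepsilon\in(0,1/2)$ and $\delta\ge\sqrt{n-1}\,N^{-1/2+\varepsilon}$. For every $K$-dimensional space $H_K$ of Borel functions and every $1\le j\le n-1$,*

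$$\big(\mathsf E\|\widehat w_j-w_j\|^2_{\mu_{t_j}}\big)^{1/2}\le\big(1+N^{-\varepsilon/2}\big)\sum_{k=j}^{n-1}\Big(\inf_{h\in H_K}\|h-w_k\|_{\mu^\delta_{t_k}}+7M\sqrt{K/N}\Big)+C(n-j)\delta .$$

*Here $C$ depends on $L$ in place of $\mathrm{Lip}(f)$, and does not depend on $n$ or the dates.*

If $K\ge(n-1)N^{2\varepsilon}$ and $\delta=\sqrt{K/N}$, the stochastic error is $O\big((n-j)\sqrt{K/N}\big)$, although all regressions use the same particles. By comparison, [2, Theorem 7] treats the Longstaff–Schwartz recursion with a fresh particle system for each date, and its bound grows geometrically in $n-j$. Geometric factors also occur in the analysis for independent paths in [7]. Leave-one-out fits were used in [17] for another purpose, the removal of look-ahead bias.

## 4 Leave-one-out analysis for linear regression

This section is deterministic. Run the recursion of Section 3.1 on arbitrary data $D^1,\dots,D^{N'}$, $N'\ge2$. A superscript $(i)$ marks the quantities obtained when the whole recursion is run without $D^i$.

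For $v\in\mathbb R^{N'}$ put $|v|_*^2=\frac1{N'}\sum_iv_i^2$. Write $h(z_k)$ for the vector $(h(z_k^i))_i$, and let $P_k$ be the orthogonal projection onto $\{h(z_k):h\in H_K\}$. Define the ideal responses and the one-step errors by

$$\bar y_{n-1}=y_{n-1},\qquad \bar y_k=V_{k+1}(z_{k+1})\quad(k<n-1),\qquad e_k=|P_k\bar y_k-w_k(z_k)|_*.$$

**Theorem 9.** *For $1\le j\le n-1$,*

$$E_j:=\Big(\frac1{N'}\sum_{i=1}^{N'}\big(T_M\check w_j^{(i)}-w_j\big)^2(z^i_j)\Big)^{1/2}\le\sum_{k=j}^{n-1}\Big(e_k+6M\sqrt{K/N'}\Big).$$

*Proof. Step 1: errors on the sample.* Introduce the truncated errors and the overshoots

$$u_k=(T_M\check w_k-w_k)(z_k),\qquad o_k=(|\check w_k|-M)_+(z_k),$$

and put $u_n=0$. Since $|w_k|\le M$, we have $|\check w_k-w_k|(z_k^i)=|u_k^i|+o_k^i$. Also $\check w_k(z_k)=P_ky_k$ and $|y_k-\bar y_k|_*\le|u_{k+1}|_*$. Hence

$$|u_k|_*^2+|o_k|_*^2\le|P_ky_k-w_k(z_k)|_*^2\le(e_k+|u_{k+1}|_*)^2 .$$

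Let $S_k^2=|u_k|_*^2+\sum_{l=k}^{n-1}|o_l|_*^2$ and $S_n=0$. The last display gives $S_k\le e_k+S_{k+1}$, so that

$$S_j\le\sum_{k=j}^{n-1}e_k.\tag{10}$$

*Step 2: deleting one observation.* Fix $i$ and put $p_k=(P_k)_{ii}$. With sums running over $j\le k\le n-1$, we claim that

$$\big|T_M\check w^{(i)}_j-w_j\big|(z_j^i)\le\Big((u^i_j)^2+\sum_k(o_k^i)^2\Big)^{1/2}+6M\sum_k\sqrt{p_k}.\tag{11}$$

The left side is at most $2M$, so (11) holds if $p_k>1/2$ or $o_k^i>2M$ for some $k\ge j$. We may therefore assume that $p_k\le1/2$ and $|y_k^i-\check w_k(z_k^i)|\le4M$ for all $k\ge j$.

Put $\Delta_k=\check w_k-\check w_k^{(i)}\in H_K$ and $d_k^2=\sum_{l\ne i}\Delta_k(z_k^l)^2$, with $d_n=0$. The vector $\Delta_k(z_k)$ is fixed by $P_k$, and the $i$-th row of $P_k$ has squared norm $p_k$. Thus $\Delta_k(z_k^i)^2\le p_k\big(d_k^2+\Delta_k(z_k^i)^2\big)$, which gives

$$|\Delta_k(z_k^i)|\le\sqrt{2p_k}\,d_k\le d_k.\tag{12}$$

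Test the normal equations of $\check w_k$ and $\check w_k^{(i)}$ against $\Delta_k$ and subtract. This yields

$$d_k^2=\sum_{l\neq i}\big(y_k^l-y_k^{l,(i)}\big)\Delta_k(z_k^l)+\big(y_k^i-\check w_k(z_k^i)\big)\Delta_k(z_k^i).$$

The responses agree for $k=n-1$. For $k<n-1$ they satisfy $|y_k^l-y_k^{l,(i)}|\le|\Delta_{k+1}(z^l_{k+1})|$. By Cauchy–Schwarz and (12),

$$d_k\le d_{k+1}+4M\sqrt{2p_k}.$$

Therefore $|\Delta_j(z_j^i)|\le d_j\le6M\sum_k\sqrt{p_k}$. Since $T_M$ is a contraction, (11) follows.

Finally, take the root mean square of (11) over $i$, and use Minkowski's inequality, (10) and $\operatorname{tr}P_k\le K$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 2

Since $\mathcal R\le2M$, we may assume that $N$ exceeds a constant.

By (7), a function $h\in H_K$ with $\|h\|_{\mu_t}=0$ is constant and hence zero. We can therefore choose a basis $\psi=(\psi_1,\dots,\psi_K)^\top$ that is orthonormal in $L^2(\mu_t)$. Condition (7) gives $|\psi(x)-\psi(y)|\le\Lambda|x-y|$, and Bessel's inequality gives $|\int\psi\,d\mu_t|\le1$. Consequently

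$$|\psi(x)|\le C(1+\Lambda)(1+|x|),\qquad K=\int|\psi|^2d\mu_t\le C(1+\Lambda^2).\tag{13}$$

Put $\theta=N^{-\varepsilon/4}$, $R=N^{\varepsilon/8}$ and $U_i=\psi(X_t^i)1_{\{|X_t^i|\le R\}}$. By (13), and since $\mu_t$ has all moments,

$$|U_i|^2\le B:=CN^{1-3\varepsilon/4},\qquad\int_{|x|>R}|\psi|^2d\mu_t\le C/N.\tag{14}$$

*Step 1: the design.* Let $Z$ and $\widetilde Z$ be the $N\times K$ matrices with rows $\psi(X_t^i)^\top/\sqrt N$ and $\psi(X_t^{i,N})^\top/\sqrt N$. With $\|\cdot\|$ the operator norm, define

$$\mathcal C=\Big\{\max_{i\le N}|X_t^i|\le R,\quad \|Z^\top Z-I\|\le\theta,\quad \|\widetilde Z-Z\|\le\theta\Big\}\in\mathcal F_t.$$

The first condition fails with probability at most $C/N$ by Markov's inequality.

For the second, (14) gives $\mathsf EU_1U_1^\top\preceq I$ and $\|\mathsf EU_1U_1^\top-I\|\le\theta/2$. The matrices $Y_i=U_iU_i^\top-\mathsf EU_iU_i^\top$ satisfy $\|Y_i\|\le B$ and $\mathsf EY_i^2\preceq BI$. By Lemma 13,

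$$\mathsf P\Big(\Big\|\frac1N\sum_iY_i\Big\|>\frac\theta2\Big)\le2K\exp\Big(-\frac{N\theta^2}{10B}\Big)\le CN\exp(-N^{\varepsilon/4}/C).$$

Note that $Z^\top Z=\frac1N\sum_iU_iU_i^\top$ when the first condition holds.

For the third, $\|\widetilde Z-Z\|^2\le\frac{\Lambda^2}N\sum_i|X_t^{i,N}-X_t^i|^2$. By (3), it fails with probability at most $C_pN^{-p\varepsilon/4}$ for every $p$. Altogether $\mathsf P(\mathcal C^c)\le C/N$.

On $\mathcal C$ the singular values of $\widetilde Z$ lie in $[1-2\theta,1+2\theta]$. The least squares minimiser is then unique, and the pseudo-inverse satisfies

$$\|\widetilde Z^\dagger\|\le1+C\theta,\qquad\|\widetilde Z^\dagger-Z^\top\|\le C\theta.\tag{15}$$

*Step 2: the coefficients.* Fix $h=\beta^\top\psi$ and put $q=w-h$. By Lemma 10 and (3),

$$f(X_T^{i,N})=h(X_t^{i,N})+q(X_t^i)+\eta_i+\rho_i,\qquad\|\rho_i\|_2\le C\,\frac{1+\mathrm{Lip}(h)}{\sqrt N}.$$

Given $\mathcal F_t$, the $\eta_i$ are independent and centred, with variances at most $\sigma^2$. Let $\mathbf q,\boldsymbol\eta,\boldsymbol\rho$ be the vectors with entries $q(X_t^i),\eta_i,\rho_i$, divided by $\sqrt N$.

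The projection of $w$ onto $H_K$ has coefficient vector $\beta^*=\beta+\int\psi q\,d\mu_t$. On $\mathcal C$, the coefficient vector $\widetilde\beta$ of $\widetilde w_N$ therefore satisfies

$$\widetilde\beta-\beta^*=\widetilde Z^\dagger\boldsymbol\eta+\widetilde Z^\dagger\boldsymbol\rho+(\widetilde Z^\dagger-Z^\top)\mathbf q+\Big(Z^\top\mathbf q-\int\psi q\,d\mu_t\Big).$$

We bound the $L^2(\mathsf P)$ norms of the four terms on $\mathcal C$. Conditioning on $\mathcal F_t$ and using (15) bounds the first by $(1+C\theta)\sigma\sqrt{K/N}$. By (15), the second is at most $C(1+\mathrm{Lip}(h))/\sqrt N$ and the third is at most $C\theta\|q\|_{\mu_t}$. On $\mathcal C$ the fourth equals

$$\frac1N\sum_i\big(U_iq(X^i_t)-\mathsf E\,U_iq(X_t^i)\big)-\int_{|x|>R}\psi q\,d\mu_t.$$

By independence and (14), its norm is at most $(\sqrt{B/N}+CN^{-1/2})\|q\|_{\mu_t}\le C\theta\|q\|_{\mu_t}$. Thus

$$\|1_{\mathcal C}(\widetilde\beta-\beta^*)\|_2\le\sigma\sqrt{K/N}+e,\qquad e=C\theta\big(\sigma\sqrt{K/N}+\|q\|_{\mu_t}\big)+C\,\frac{1+\mathrm{Lip}(h)}{\sqrt N}.$$

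Truncation does not increase the error, so Pythagoras' theorem gives $\|T_M\widetilde w_N-w\|^2_{\mu_t}\le\|q\|_{\mu_t}^2+|\widetilde\beta-\beta^*|^2$ on $\mathcal C$. It follows that

$$\mathcal R(T_M\widetilde w_N)\le\big(\|q\|_{\mu_t}^2+\sigma^2K/N\big)^{1/2}+e+2M\,\mathsf P(\mathcal C^c)^{1/2},$$

which proves (8). ∎

### 5.2 Proof of Corollary 3

Let $h_k$ be the projection of $w$ onto $H_k$ in $L^2(\mu_t)$. We apply (8) with $h=h_K$. Part (a) follows from $\mathrm{Lip}(h_K)\le\Lambda M$ and (13).

For (b), telescope along the indices $\min(2^j,K)$ and use $\|h_{k'}-h_k\|_{\mu_t}\le c_2k^{-r}$ for $k'\ge k$. This gives

$$\mathrm{Lip}(h_K)\le c_1M+c_1c_2\sum_{j\ge0:\,2^j<K}2^{(j+1)\lambda-jr}\le C'\big(K^{\lambda-r}+K^{1/2}\big).$$

Since $c_1^2K^{2\lambda}\le N$, we obtain $\mathrm{Lip}(h_K)^2/N\le C'(K^{-2r}+K/N)$. ∎

### 5.3 Proof of Theorems 4 and 8

Theorem 4 is the case $n=2$, $t_1=t$, $g_1=0$, $g_2=f$ of Theorem 8, so we prove the latter.

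We compare the $N$ particles and an independent test point with a system of $N'=N+1$ particles. In the larger system the test point is exchangeable with the training data, and Theorem 9 applies. The two configurations differ by $O(\sqrt{n/N})$ in the Euclidean norm of the entire data vector, and the added noise hides a difference of this size.

Put $\theta=N^{-\varepsilon/2}/2$. The assumption on $\delta$ and Lemma 12 with $p=4/\varepsilon$ have the following consequence. If $A,B$ are independent of a standard normal vector $G$ and $\|A-B\|_p\le C\sqrt{(n-1)/N}$, then there is an event $\mathcal E$ such that

$$\mathsf P(\mathcal E^c)\le CN^{-2},\qquad\mathsf E[F(A+\delta G)1_{\mathcal E}]\le e^\theta\,\mathsf EF(B+\delta G)\quad\text{for all Borel }F\ge0.\tag{16}$$

We use the notation of Section 4 for the data $D^{i,N'}+\delta G^i$, $i\le N'$.

*Step 1: the leave-one-out error of the larger system.* Fix $h_j,\dots,h_{n-1}\in H_K$. For $i\le N'$ and $j\le k<n$, apply (16) to

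$$(A,B,G)=(X^{i,N'}_{t_k},X^i_{t_k},G^i_k),$$

as permitted by (3). Let $\mathcal E_0$ be the intersection of the resulting events. Then

$$\mathsf P(\mathcal E_0^c)\le C(n-j)/N\le C\delta^2,\qquad\mathsf E\big[|(h_k-w_k)(z_k)|_*^21_{\mathcal E_0}\big]\le e^\theta\|h_k-w_k\|^2_{\mu^\delta_{t_k}}.$$

Next apply Lemma 10 to $V_{k+1}$ on $[t_k,t_{k+1}]$. Since $V_{k+1}$, $w_k$ and $T_M$ are Lipschitz, and $\delta\ge N^{-1/2}$, we get

$$\bar y_k=w_k(z_k)+\eta+\rho,\qquad\mathsf E|\rho|_*^2\le C\delta^2.$$

Given $\mathcal F_{t_k}$ and all the $G^i$, the projection $P_k$ is fixed and the coordinates of $\eta$ are independent and centred, with variances at most $M^2$. Hence $\mathsf E|P_k\eta|_*^2\le M^2K/N$. Moreover,

$$e_k\le|(h_k-w_k)(z_k)|_*+|P_k\eta|_*+|\rho|_*.$$

Use Theorem 9 on $\mathcal E_0$ and the bound $E_j\le2M$ on its complement. Optimising over the $h_k$ gives

$$\|E_j\|_2\le e^{\theta/2}\sum_{k=j}^{n-1}\Big(\inf_{h\in H_K}\|h-w_k\|_{\mu_{t_k}^\delta}+7M\sqrt{K/N}\Big)+C(n-j)\delta.\tag{17}$$

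*Step 2: an independent test point.* Define

$$F(D^1,\dots,D^N,z)=(T_M\check w_j-w_j)^2(z)\in[0,4M^2],$$

where $\check w_j$ is computed from $D^1,\dots,D^N$. Put

$$A=(D^{1,N},\dots,D^{N,N},X_{t_j}^{N'}),\qquad B=(D^{1,N'},\dots,D^{N,N'},X_{t_j}^{N',N'}),$$

and $G=(G^1,\dots,G^N,G_j^{N'})$. The solution $X^{N'}$ of (1) is independent of the $N$-particle system. For the fit $\check w_j$ produced by the algorithm we therefore have

$$\mathsf EF(A+\delta G)=\mathsf E\|T_M\check w_j-w_j\|^2_{\mu_{t_j}^\delta}.$$

The data of the larger system are exchangeable and the recursion is symmetric, so $\mathsf EF(B+\delta G)=\mathsf EE_j^2$.

Lemma 11, (3) and Minkowski's inequality in $L^{p/2}$ give

$$\|A-B\|_p^2\le C_p\big(nN\cdot N^{-2}+N^{-1}\big)\le C_p(n-1)/N.$$

Thus (16) applies and yields

$$\mathsf E\|T_M\check w_j-w_j\|^2_{\mu_{t_j}^\delta}\le e^\theta\,\mathsf EE_j^2+CN^{-2}.\tag{18}$$

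*Step 3: smoothing.* Jensen's inequality gives

$$\|\widehat w_j-w_j\|_{\mu_{t_j}}\le\|T_M\check w_j-w_j\|_{\mu^\delta_{t_j}}+\mathrm{Lip}(w_j)\sqrt d\,\delta.$$

Combine this with (17), (18) and $e^\theta\le1+2\theta$. ∎

### 5.4 Proof of Theorem 5

A cell with index $k$ lies in a cube of side $2\cdot4^k/S$, and its points satisfy $2^k\le2(1+|x|)$. On each cell, let $h$ be the Taylor polynomial of $w$ of degree $s-1$ at a point of that cell. Outside $[-S,S]^d$ we have $h=0$ and $|w(x)|\le M(|x|/S)^s$. Consequently

$$|h(x)-w(x)|\le C'S^{-s}(1+|x|)^{2s}\qquad\text{for all }x\in\mathbb R^d.$$

Since $\delta\le1$, it follows that $\|h-w\|_{\mu_t^\delta}\le C'S^{-s}$. Also $K\le C'S^d$. Now apply Theorem 4 with $\varepsilon=d/(4s+2d)$. ∎

### 5.5 Proof of Proposition 6

Here $\mu_1=\mathcal N(0,1)\otimes\delta_0$, with $\delta_0$ the point mass at zero. The particles are $X_1^{i,N}=(W_1^i,\zeta)$, where

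$$\zeta=\frac1N\sum_l\int_0^1W^l_s\,ds\sim\mathcal N\big(0,1/(3N)\big).$$

The event $\mathcal A=\{|\zeta|\ge N^{-1/2}\}$ has a positive probability that does not depend on $N$.

(a) Let $H_1$ be spanned by $\psi(v)=1+\min(\Lambda|v|,1)$. Then (7) holds and $\psi=w=1$ almost everywhere for $\mu_1$. The fit is $\psi/\psi(\zeta)$. On $\mathcal A$, its error at $v=0$ is at least $\frac12\min(1,\Lambda/\sqrt N)$.

(b) Here $w=e^{-1/2}\sin u$. Take the span of $w$ and $\psi(v)=\max(1-\sqrt N|v|,1/N)$. These functions are orthogonal in $L^2(\mu_1)$, with norms independent of $N$, so (7) holds with $\Lambda^2\le CN$.

Let $\widehat\alpha,\widehat\beta$ be the intercept and slope in the ordinary regression of $\sin W_2^i$ on $e^{-1/2}\sin W_1^i$. On $\mathcal A$ we have $\psi(\zeta)=1/N$, and so $\widetilde w_N=\widehat\beta w+N\widehat\alpha\psi$.

The pairs in this ordinary regression are independent and identically distributed. Hence $\widehat\beta\to1$, and $\sqrt N\widehat\alpha$ has a nondegenerate normal limit. In particular $|N\widehat\alpha|\to\infty$ in probability. With probability at least $\mathsf P(\mathcal A)-o(1)$ we thus have $|T_1\widetilde w_N|=1$ on the line $v=0$, while $|w|\le e^{-1/2}$. ∎

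### 5.6 Proof of Theorem 7

*The family.* Write $x=(z,u,v)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$ and $W=(W',W'')$. Consider

$$dz_s=0,\qquad du_s=dW'_s,\qquad dv_s=\mathsf E[u_s]\,dW''_s .$$

This is of the form (1) with Lipschitz kernels. Let $u_0=0$ and let $z$ be uniform on $[0,1]^{d-2}$. Then $v$ is constant in time in (1), though not in (2).

Divide $[0,1]^{d-2}$ into cubes $Q_1,\dots,Q_J$ of side $1/S$, and put

$$\alpha=\sqrt{J/N},\qquad\phi_k(z)=\alpha S\,\mathrm{dist}(z,Q_k^c),\qquad\phi=\sum_k\phi_k.$$

Then $\alpha S\le1$, $0\le\phi_k\le\alpha/2$, and $\int\phi_k^2\,dz=c_d/N$ with $0<c_d\le1/4$. Put also

$$\omega=\sqrt N\log N,\qquad \chi(v)=\operatorname{sign}\sin(\omega v),$$

and let $\varphi$ be the standard normal density.

The family is indexed by $(\tau,\beta)\in\{\pm1\}^J\times\{\pm1\}$. Given $z\in Q_k$, the variable $v_0$ has density $\varphi(v)(1+\beta\tau_k\chi(v))$. This is a probability density because $\chi$ is odd, and it is at most $2\varphi$. The payoff and the resulting regression function are

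$$f_\tau(x)=\sin\Big(u+\sum_k\tau_k\phi_k(z)\Big),\qquad w_\tau=e^{-1/2}f_\tau .$$

The function $\sum_k\tau_k\phi_k$ is $1$-Lipschitz. The stated bounds on $f$ and $\mu_0$ follow.

*Item 2.* Every $w_\tau$ is a linear combination of $\sin u\cos\phi(z)$ and the $J$ functions $\cos u\sin\phi_k(z)$.

*Item 3.* Let $H_2$ be spanned by

$$\psi_{\pm1}(x)=e^{-1/2}\sin\big(u\pm\chi(v)\phi(z)\big).$$

We have $|\psi_\beta-w_\tau|\le\alpha$ everywhere. The two functions agree wherever $z\in Q_k$ and $\chi(v)=\beta\tau_k$, and hence $\mu_1$-almost everywhere.

A displacement of length $r$ can destroy this equality only if $z$ is within $r$ of the boundary of its cube, or $v$ is within $r$ of $\pi\omega^{-1}\mathbb Z$. Under $\mu_1$ these events have probability at most $CSr$ and $C\omega r$, respectively. Since $S\le\omega$, averaging over a $\gamma_\delta$-distributed displacement gives $\|\psi_\beta-w_\tau\|^2_{\mu_1^\delta}\le C\alpha^2\omega\delta$.

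*Item 1.* Let $P_{\tau,\beta}$ be the law of the sample. Let $P_\tau$ be its law when $v_0$ is instead standard normal and independent of $z$. We first show that

$$\max_{\tau,\beta}\mathrm{TV}(P_{\tau,\beta},P_\tau)\to0\quad\text{as }N\to\infty,\text{ uniformly in }S.\tag{19}$$

Condition on all $z^i$ and all paths $u^i$; these determine the responses. The last coordinates of the particles at time $1$ are then independent, of the form $v^i_0+q\Gamma_i$, where the $\Gamma_i$ are standard normal and independent of the $v_0^i$, and

$$q^2=\int_0^1\Big(\frac1N\sum_lu^l_s\Big)^2ds.$$

The variable $Nq^2$ has the law of $\Xi=\int_0^1(W'_s)^2ds$, which is almost surely positive.

Let $V,\Gamma$ be independent and standard normal. Relative to the law of $V+q\Gamma$, the variable $v_0^i+q\Gamma_i$ has density $y\mapsto1\pm\mathsf E[\chi(V)\mid V+q\Gamma=y]$. The conditional law of $V$ here is normal with variance $q^2/(1+q^2)$. From the Fourier series $\chi(v)=\frac4\pi\sum_{l\ge1\text{ odd}}l^{-1}\sin(l\omega v)$, the conditional expectation is at most

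$$\kappa=2\sum_{l\ge1}\exp\Big(-\frac{l^2\omega^2q^2}{2(1+q^2)}\Big)$$

in absolute value. The distance in (19) is therefore at most

$$\mathsf E\min(1,N\kappa)\le\mathsf E\min\Big(1,\;2N\sum_{l\ge1}\exp\Big(-\frac{l^2\,\Xi\log^2N}{2(1+\Xi)}\Big)\Big).$$

This tends to zero by dominated convergence, which proves (19).

Now fix $k$, and let $\tau'$ be $\tau$ with the $k$-th sign reversed. The design $(X_1^{i,N})_i$ has the same law under $P_\tau$ and $P_{\tau'}$. Given the design, the responses are sines of independent normal variables of unit variance, whose means differ by $2\phi_k(z^i)$ between the two models. The Kullback–Leibler divergence is thus at most $2N\int\phi_k^2\,dz\le1/2$. By Pinsker's inequality and (19),

$$\mathrm{TV}(P_{\tau,\beta},P_{\tau',-\beta})\le3/4\qquad\text{for }N\ge N_0.\tag{20}$$

The product $\beta\tau_k$ is the same for $(\tau,\beta)$ and $(\tau',-\beta)$. The two laws $\mu_1$ therefore coincide on $Q_k\times\mathbb R^2$, and

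$$\int_{Q_k\times\mathbb R^2}(w_\tau-w_{\tau'})^2d\mu_1=\frac4e\,\mathsf E[\cos^2W_1']\int\sin^2\phi_k\,dz\ge\frac{2c'}N$$

with $c'>0$ depending only on $d$.

For every value of the sample, the squared losses of an estimate on $Q_k\times\mathbb R^2$ in the two models hence add up to at least $c'/N$. By (20), their expectations add up to at least $c'/(4N)$. The map $(\tau,\beta)\mapsto(\tau',-\beta)$ is an involution of the family. Averaging over the family and summing over $k$ shows that the average of $\mathcal R^2$ is at least $c'J/(8N)$. ∎

## 6 Appendix

**Lemma 10.** *Let $0\le s<s'\le T$, let $g$ be bounded and Lipschitz, and put $\bar g(x)=\mathsf Eg(X^{s,x}_{s'})$. Then*

$$g(X^{i,N}_{s'})=\bar g(X_s^{i,N})+\eta_i+r_i,\qquad\|r_i\|_2\le C\,\mathrm{Lip}(g)N^{-1/2},$$

*where, given $\mathcal F_s$, the $\eta_i$ are independent and centred, with variances at most $\sup_x\mathrm{Var}\,g(X_{s'}^{s,x})$.*

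*Proof.* Let $Y^i$ solve (1) on $[s,s']$ with the flow $(\mu_r)$ fixed, driven by $W^i$ and started from $X_s^{i,N}$. Put

$$\eta_i=g(Y^i_{s'})-\bar g(X_s^{i,N}),\qquad r_i=g(X_{s'}^{i,N})-g(Y_{s'}^i).$$

The increments of the $W^i$ after time $s$ are independent of each other and of $\mathcal F_s$. This gives the assertion on the $\eta_i$. By (4), applied conditionally on $\mathcal F_s$, we have $\|Y^i_{s'}-X^i_{s'}\|_2\le C\|X_s^{i,N}-X^i_s\|_2$. The bound on $r_i$ now follows from (3) at times $s$ and $s'$. ∎

**Lemma 11.** *For $p\ge2$, $i\le N$ and $s\le T$,*

$$\|X_s^{i,N}-X_s^{i,N+1}\|_p\le C_p/N.$$

*Proof.* Let $\Delta(s)$ be the maximum of the left side over $i\le N$. For $\kappa\in\{a,b\}$ put $\kappa_l=\kappa(X_s^{i,N},X_s^{l,N})$ and $\kappa_l'=\kappa(X_s^{i,N+1},X_s^{l,N+1})$. Then

$$\frac1N\sum_{l\le N}\kappa_l-\frac1{N+1}\sum_{l\le N+1}\kappa'_l=\frac1N\sum_{l\le N}(\kappa_l-\kappa'_l)+\frac1{N(N+1)}\sum_{l\le N}(\kappa'_l-\kappa'_{N+1}).$$

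By (3), the particles have moments bounded uniformly in $N$. The $L^p$ norm of the right side is therefore at most $C\Delta(s)+C_p/N$. The Burkholder–Davis–Gundy and Minkowski inequalities give

$$\Delta(s)^2\le C_p\int_0^s\big(\Delta(r)^2+N^{-2}\big)\,dr,$$

and Gronwall's lemma completes the proof. ∎

The classical second estimate in (3) follows from the same Gronwall argument. The forcing term is then $\frac1N\sum_l\kappa(X_s^i,X_s^l)-\int\kappa(X^i_s,y)\mu_s(dy)$. It is $O(N^{-1/2})$ in $L^p$ by the Marcinkiewicz–Zygmund inequality, applied to the terms $l\ne i$ conditionally on $X_s^i$.

**Lemma 12.** *Let $A,B$ be random vectors of the same dimension, and let $G$ be a standard normal vector independent of $(A,B)$. For $\delta>0$ and $\theta\in(0,1]$ there is an event $\mathcal E$ such that, for all Borel $F\ge0$ and all $p\ge2$,*

$$\mathsf E[F(A+\delta G)1_{\mathcal E}]\le e^\theta\,\mathsf EF(B+\delta G),\qquad\mathsf P(\mathcal E^c)\le c_p\Big(\frac{\|A-B\|_p}{\theta\delta}\Big)^p.$$

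*The constant $c_p$ depends only on $p$, and not on the dimension.*

*Proof.* Put $v=(A-B)/\delta$ and $\mathcal E=\{v\cdot G+|v|^2/2\le\theta\}$. A shift of the Gaussian variable, conditionally on $(A,B)$, gives

$$\mathsf EF(B+\delta G)=\mathsf E\big[F(A+\delta G)e^{-v\cdot G-|v|^2/2}\big]\ge e^{-\theta}\,\mathsf E[F(A+\delta G)1_{\mathcal E}].$$

Moreover $\mathcal E^c\subset\{|v|>\theta\}\cup\{v\cdot G>\theta/2\}$. Given $v$, the variable $v\cdot G$ has law $\mathcal N(0,|v|^2)$. Markov's inequality gives the second bound. ∎

**Lemma 13.** *Let $Y_1,\dots,Y_N$ be independent, centred, symmetric $K\times K$ random matrices with $\|Y_i\|\le B$ and $\|\sum_i\mathsf EY_i^2\|\le v$. Then for $x>0$,*

$$\mathsf P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2K\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).$$

*Proof.* Apply [14, Theorem 1.4] to $(Y_i)$ and to $(-Y_i)$. ∎
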